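# Semidefinite Programs for Certifying the Robustness of a Deep Random Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the true $\ell_\infty$ robustness radius of a ReLU network can be certified by semidefinite programming (SDP), for Gaussian networks of width $n$ and depth $L=n^{o(1)}$. Matching sufficient and necessary conditions show the following. (1) The basic SDP certifies a fraction $1-o(1)$ of the radius if $L\le\frac18\log_2n-\omega(1)$, and a fraction of order $n^{1/8}2^{-L}$ at larger depths. (2) With layerwise bound tightening, it certifies a fraction of order $\min\{1,(\log n/L)^{3/2}\}$. (3) This order cannot be improved by supplying exact bounds on all neurons together with every valid quadratic inequality on up to $n^{1/10}$ neurons. The main step in (3) is to construct a feasible point whose weak correlations are realizable on every small set of neurons, yet amplify its variance exponentially with depth.

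## 1 Introduction

### 1.1 Motivation and problem setup

A robustness certificate proves that the output of a network keeps its sign on a neighborhood of a given input. Most efficient certificates come from convex relaxations. Salman et al. [16] identified a barrier for linear relaxations that treat each neuron separately. The SDP relaxation of Raghunathan, Steinhardt and Liang [15] lies outside that barrier and is often much tighter in experiments.

Little is known about its accuracy on deep networks. Zhang [19] proved that it is tight for one hidden layer under suitable assumptions, and showed that it is usually loose for several layers. Chiu and Zhang [8] observed that it deteriorates beyond about six layers, and that bounds on the hidden neurons repair much of the loss. Many further constraints have been proposed, including linear cuts [5], products of bounds [12], constraints on pairs of neurons [9], and doubly nonnegative constraints [7]. These works leave the following question open.

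> *At what depth do SDP relaxations lose the true robustness radius, and how much of the loss can bounds and cuts recover?*

We answer it for networks at the standard Gaussian initialization.

**Definition 1 (Gaussian ReLU network).** Let $W_1,\dots,W_L\in\mathbb R^{n\times n}$ and $W_{L+1}=w^\top\in\mathbb R^{1\times n}$ have independent $\mathcal N(0,2/n)$ entries. For an input $z_0=x\in\mathbb R^n$, set
$$y_\ell=W_\ell z_{\ell-1},\qquad z_\ell=(y_\ell)_+,\qquad f=y_{L+1}.$$
Fix $x^\circ$ with $\|x^\circ\|^2=n$. A superscript $\circ$ marks the values at $x^\circ$, which we call *nominal*. Let
$$B_t=\{x:\|x-x^\circ\|_\infty\le t/\sqrt n\}.$$
The *true radius* $t^*$ is the supremum of the $t$ for which $f$ has the sign of $f^\circ$ throughout $B_t$.

We assume throughout that $n\to\infty$ and $L=n^{o(1)}$. Random networks are known to be nearly linear at this scale [1, 4]. The version proved below gives
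$$t^*=(1+o_P(1))\tfrac{\sqrt\pi}{2}|f^\circ|, \tag{1}$$
where $f^\circ$ is asymptotically $\mathcal N(0,2)$. Thus the true radius is of order one at every depth considered.

### 1.2 Main results

We compare three relaxations, defined in Section 2.

- The **basic SDP** certifies a radius of order $\min\{1,n^{1/8}2^{-L}\}$. It attains $t^*$ with the sharp constant when $L\le\frac18\log_2n-\omega(1)$.
- The **SDP with bound tightening**, which still solves only polynomially many SDPs, certifies a radius of order $\min\{1,(\log n/L)^{3/2}\}$.
- The **SDP with all cuts on $k$ neurons** certifies a radius of the same order, for every $1\le k\le n^{1/10}$.

The third relaxation contains the cuts of [5, 7, 9, 12] listed above and the multi-neuron cuts of [17]. All of them, even combined, certify a vanishing fraction of the true radius once $L=\omega(\log n)$.

To our knowledge these are the first matching bounds, as functions of width and depth, on the radius certified by an SDP. The results of [19] concern whether the relaxation is exact. Multi-neuron convex relaxations were shown in [13] to be incomplete on specially constructed networks. For attention networks, [20] finds the order of the relaxation gap as the radius tends to zero.

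The sufficient conditions rest on quadratic inequalities that limit how fast a perturbation can grow from layer to layer. We derive them from a norm bound of Bandeira and van Handel [3] and from Gordon's comparison theorem [10]. For the necessary conditions we perturb the nominal solution into an explicit feasible point, and analyze it by Gaussian conditioning as in [6]. We make certain covariances nonnegative by adding small positive terms of rank one. This device appears in the lower bounds for doubly nonnegative programs of Hajek, Wu and Xu [11] and of Bandeira, Kunisky and Wein [2].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and identify a set of coordinates with the projection onto it. The letters $c,C$ denote positive absolute constants. Logarithms are natural unless a base is shown. We write $X=\Theta_P(a)$ if $X/a$ and $a/X$ are bounded in probability. An event holds *with overwhelming probability* (w.o.p.) if it has probability $1-n^{-\omega(1)}$. We intersect polynomially many such events without comment.

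## 2 Semidefinite programming relaxations

The variable of the SDP is a positive semidefinite matrix of first and second moments. Every such matrix is the moment matrix of some random variables. We therefore describe a feasible point as square-integrable random vectors $z_0=x,z_1,\dots,z_L$ on an auxiliary probability space, and put $y_\ell=W_\ell z_{\ell-1}$. Expectation on that space, with the weights fixed, is denoted by $\tilde{\mathbb E}$.

**The basic SDP** requires, for every input coordinate and every hidden neuron $(y,z)$,
$$\tilde{\mathbb E}(x_j-x_j^\circ)^2\le t^2/n, \tag{2}$$
$$\tilde{\mathbb E}z\ge0,\qquad \tilde{\mathbb E}(z-y)\ge0,\qquad \tilde{\mathbb E}\,z(z-y)=0. \tag{3}$$
This is the program of [15] without interval bounds on the hidden layers.

**The SDP with bound tightening** processes the layers in order. For each neuron in layer $\ell$, it minimizes and maximizes $\tilde{\mathbb E}y$ subject to the constraints on earlier layers. It then imposes (3). It adds $\tilde{\mathbb E}(z-y)^2=0$ if the minimum is positive, and $\tilde{\mathbb E}z^2=0$ if the maximum is negative.

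**The $k$-local SDP** requires certain families of variables to be *realizable*. This means that their first and second moments equal those of the true network under some distribution on $B_t$, which may depend on the family. The families are:

1. the whole input $x$;
2. the pairs $(y_i,z_i)$ of any $k$ or fewer hidden neurons, from any layers;
3. any one input coordinate together with any one hidden neuron.

It thus enforces every inequality of degree at most two, on any of these families, that is valid on $B_t$. We do not require it to be efficiently solvable. Relaxations of this form were studied for constraint satisfaction in [14].

The *certified radius* of a relaxation is the supremum of the $t$ for which $\tilde{\mathbb E}f$ has the sign of $f^\circ$ at every feasible point. The feasible sets grow with $t$ and are nested, so the three radii satisfy
$$t_{\rm basic}\le t_{\rm tight}\le t_k\le t^*.$$

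## 3 Analysis of the basic SDP

We begin with two deterministic facts about one neuron. Given a feasible point, put $\eta=y-y^\circ$ and $\zeta=z-z^\circ$, and define the *slack* $s=z-\mathbf 1\{y^\circ>0\}y$. Expanding (3) gives
$$\tilde{\mathbb E}\,\zeta(\eta-\zeta)=|y^\circ|\,\tilde{\mathbb E}s\ge0.$$
The slack equals $\zeta$ or $\zeta-\eta$, and $\zeta(\eta-\zeta)\le\eta^2/4$. Hence
$$\tilde{\mathbb E}\zeta^2\le\tilde{\mathbb E}\zeta\eta\le\tilde{\mathbb E}\eta^2,\qquad 0\le\tilde{\mathbb E}s\le\min\Big\{\sqrt{\tilde{\mathbb E}\eta^2},\ \frac{\tilde{\mathbb E}\eta^2}{4|y^\circ|}\Big\}. \tag{4}$$

Conversely, let $\eta,\zeta$ be centered, with $\kappa:=\tilde{\mathbb E}\zeta(\eta-\zeta)\ge0$. For any number $\bar y$, the variables $y=\bar y+\eta$ and $z=\bar z+\zeta$ satisfy (3) if
$$\bar z=\tfrac12\big(\bar y+\sqrt{\bar y^2+4\kappa}\big). \tag{5}$$
So the relaxation can exchange variance for an increase in the mean, most effectively where $\bar y$ is near zero.

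**Theorem 1 (Sufficient condition: basic SDP).** Put $\tau=2^Ltn^{-1/8}$. There is a random variable $Z=O_P(1)$ such that, with high probability, for all $t$ and all feasible points,
$$|\tilde{\mathbb E}f-f^\circ|\le\big(2/\sqrt\pi+o(1)\big)t+Z\tau+C\tau^2.$$

**Theorem 2 (Necessary condition: basic SDP).** If $L\ge3$, then with high probability
$$t_{\rm basic}\le C(1+|f^\circ|)\,n^{1/8}2^{-L}.$$

**Remark 1.** The proofs show that the largest total variance at layer $\ell$ is of order $4^\ell t^2$. About $n^{3/4}$ neurons in the last layer have $|y^\circ|\le n^{-1/4}$. Giving each of them variance $n^{-1/2}$ moves the output by a constant. The transition therefore occurs at $4^Lt^2\asymp n^{1/4}$.

## 4 SDP with bounds and cuts

**Theorem 3 (Sufficient condition: bound tightening).** With high probability,
$$t_{\rm tight}\ge\min\big\{(1-o(1))t^*,\ c(\log n/L)^{3/2}\big\}.$$

**Theorem 4 (Necessary condition: all local cuts).** Suppose that $L\ge50\log n$ and $k\le n^{1/10}$. With high probability,
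$$t_k\le C(\log n/L)^{3/2}.$$

**Remark 2.** Here is the intuition for the exponent. At a small radius $t$, a fraction $q\asymp t$ of the neurons can change sign, and the relaxation can depart from the network only there. Let $b$ be the norm of a perturbation and $a$ its component along a gradient from the last layer. Steering those neurons toward the gradient increases $a$ by about $qb$ per layer. The alignment in turn increases $b^2$ by about $a^2$ per layer. Together these give exponential growth at rate $q^{2/3}$. The relaxation fails once the total growth is a sufficiently large power of $n$, that is, when $t^{2/3}L\gtrsim\log n$.

### 4.1 Comparison to the true radius

Combining (1) with the four theorems and the ordering of the radii gives the following.

**Corollary 1.** For $1\le k\le n^{1/10}$,
$$\frac{t_{\rm basic}}{t^*}=\Theta_P\big(\min\{1,n^{1/8}2^{-L}\}\big),\qquad \frac{t_{\rm tight}}{t^*},\ \frac{t_k}{t^*}=\Theta_P\big(\min\{1,(\log n/L)^{3/2}\}\big).$$
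All three ratios tend to one in probability if $n^{1/8}2^{-L}\to\infty$.

## 5 Discussions

Bound tightening turns an exponential loss in depth into a polynomial one, and further local cuts change only the constant. We have not optimized the constants in Theorems 3 and 4.

Theorem 4 does not cover branching, higher levels of the sum-of-squares hierarchy, or cuts that involve a neuron together with all $n$ of its inputs [18]. It remains open whether some polynomial-time method certifies a constant fraction of $t^*$ when $L=\omega(\log n)$. Our results concern random weights and make no claim about trained networks.

## 6 Proofs

### 6.1 Preliminaries

Suppose that $\psi(y,\eta)^2+\psi(-y,-\eta)^2=\eta^2$, and that $u$ is determined by $W_1,\dots,W_{\ell-1}$. Applying $\psi$ entrywise, we have w.o.p.
$$\|\psi(y_\ell^\circ,W_\ell u)\|^2=(1\pm n^{-0.45})\|u\|^2. \tag{6}$$
Indeed, given the earlier layers, the left side is a sum of i.i.d. subexponential terms. Its mean is $\|u\|^2$ by the symmetry $W_\ell\mapsto-W_\ell$, and Bernstein's inequality applies.

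Apply (6) to the nominal values and use the Dvoretzky–Kiefer–Wolfowitz inequality. W.o.p., for all $\ell\le L$ and all intervals $I$,
$$\|z_\ell^\circ\|^2=n\pm n^{0.6},\quad \|y_\ell^\circ\|_\infty\le\log n,\quad \#\{i:y^\circ_{\ell i}\in I\}=n\,\mathbb P\{\mathcal N(0,2)\in I\}\pm n^{0.6}. \tag{7}$$
In particular the *target set* $S=\{r:|y^\circ_{Lr}|\le n^{-1/4}\}$ has size of order $n^{3/4}$.

Let $\mathcal G$ be the $\sigma$-field generated by $y_1^\circ,\dots,y_L^\circ$. Conditionally on $\mathcal G$, we may write
$$W_\ell=\frac{y_\ell^\circ z_{\ell-1}^{\circ\top}}{\|z^\circ_{\ell-1}\|^2}+\sqrt{2/n}\,X_\ell\Pi_{\ell-1},\qquad \ell\le L. \tag{8}$$
Here the $X_\ell$ are independent standard Gaussian matrices, and $\Pi_\ell$ projects onto the orthogonal complement of $z_\ell^\circ$.

The next four lemmas are proved in Appendices B and C.

**Lemma 1 (Growth of perturbations).** Let $n^{-o(1)}\le q\le1/8000$, $T=q^{-2/3}$ and $\lambda=1+43/T$. Let $D_\ell$ be diagonal matrices with entries in $[0,1]$ and $P_\ell$ coordinate projections, all $\mathcal G$-measurable, with $D_\ell P_\ell=0$. Assume that w.o.p.
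$$\max\{2\operatorname{Tr}D_\ell^2,\|D_\ell y^\circ_\ell\|^2\}\le n+n^{2/3},\qquad \max\{\operatorname{Tr}P_\ell,\|P_\ell y^\circ_\ell\|^2\}\le qn.$$
Then w.o.p. the following holds for all $0\le j<\ell\le L$. Any vectors with $\eta_i=W_i\zeta_{i-1}$ and $(I-P_i)\zeta_i=D_i\eta_i$ for $j<i\le\ell$ satisfy
$$\|\zeta_\ell\|^2\le3T\lambda^{\ell-j}\|\zeta_j\|^2+5\sqrt T\sum_{i=j+1}^\ell\lambda^{\ell-i}\big(\|P_i\zeta_i\|^2-\|P_i\eta_i\|^2\big). \tag{9}$$

Assign to each layer a deterministic *threshold* $q\in[0,1]$. Its *slope matrix* $D_\ell$ is diagonal, with entry $1$ where $y^\circ_{\ell i}>q$, entry $1/\sqrt2$ where $|y^\circ_{\ell i}|\le q$, and entry $0$ elsewhere. Put
$$M_{\ell j}=D_\ell W_\ell\cdots D_{j+1}W_{j+1},\qquad M_{jj}=I,\qquad J_{\ell j}=W_\ell M_{\ell-1,j}.$$
When all thresholds are zero we write $J^\circ_{\ell j}$. This is the Jacobian of $y_\ell$ with respect to $z_j$.

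**Lemma 2 (Jacobians).** For any choice of thresholds, w.o.p. the following hold.

- $\|W_\ell\|\le3$, $\|M_{\ell j}\|\le C\sqrt L$, and every column of $M_{\ell j}$ has norm $1+o(1)$.
- Every entry of $J_{\ell j}$ is at most $(\log n)^{2/3}/\sqrt n$ in absolute value.
- Every row of $J_{\ell j}$ has squared norm $2+o(1)$ and $\ell_1$ norm $(2+o(1))\sqrt{n/\pi}$.

**Lemma 3 (Linearization).** W.o.p. the following holds for all $d_0,\dots,d_L$ with $\Sigma:=\sum_j\|d_j\|\le\log n$. If $z_0=x^\circ+d_0$, $y_\ell=W_\ell z_{\ell-1}$ and $z_\ell=(y_\ell)_++d_\ell$, then for all $\ell\le L+1$,
$$\|y_\ell-y_\ell^\circ\|\le n^{o(1)}\Sigma,\qquad \Big\|y_\ell-y^\circ_\ell-\sum_{j<\ell}J^\circ_{\ell j}d_j\Big\|_\infty\le n^{-1/8+o(1)}\Sigma.$$

Lemmas 2 and 3, with only $d_0$ nonzero, imply (1).

**Lemma 4 (Reachable values).** W.o.p. the following holds for all $t\le\log n$ and all sets $I$ of at most $n^{1/10}$ hidden neurons. Every vector within $\ell_1$ distance $t/2$ of $y_I^\circ$ equals $y_I(x)$ for some $x\in B_t$.

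### 6.2 Sufficient conditions

By the definition of the slack, every feasible point satisfies
$$\tilde{\mathbb E}y_\ell-y_\ell^\circ=J^\circ_{\ell0}(\tilde{\mathbb E}x-x^\circ)+\sum_{1\le j<\ell}J^\circ_{\ell j}\,\tilde{\mathbb E}s_j. \tag{10}$$
By (2) and Lemma 2, each entry of the first term is at most $(2/\sqrt\pi+o(1))t$ in absolute value. It remains to bound the sum.

*Proof of Theorem 1.* Let $H$ be the symmetric block tridiagonal matrix with zero diagonal blocks and $H_{\ell,\ell-1}=W_\ell$ for $1\le\ell\le L$. By Appendix A, $\|H\|\le4+n^{-1/4}$ w.o.p.

Put $V_j=\tilde{\mathbb E}\|\zeta_j\|^2$, so that $V_0\le t^2$. By (4), $V_j\le\tilde{\mathbb E}\langle\zeta_j,W_j\zeta_{j-1}\rangle$. If $V_\ell>0$, then all earlier $V_j$ are therefore positive. Testing $H$ on the vector $(\zeta_j/\sqrt{V_j})_{j\le\ell}$ gives
$$\sum_{j=1}^\ell\sqrt{V_j/V_{j-1}}\le\tfrac12\|H\|(\ell+1).$$
The inequality of arithmetic and geometric means yields $\sqrt{V_\ell}\le3\cdot2^\ell t$. Hence $\tilde{\mathbb E}\|\eta_j\|^2\le C4^jt^2$.

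Write $g_j^\top=J^\circ_{L+1,j}$ and
$$\Gamma_j=\sum_ig_{ji}^2\,\mathbf 1\{|y^\circ_{ji}|\le n^{1/4}|g_{ji}|\}.$$
Use the first slack bound in (4) on the coordinates counted by $\Gamma_j$, and the second on the rest. This gives
$$|\langle g_j,\tilde{\mathbb E}s_j\rangle|\le C2^jt\sqrt{\Gamma_j}+C4^jt^2n^{-1/4}.$$
Given the hidden weights, each $g_{ji}$ is centered Gaussian with variance at most $3/n$, by Lemma 2. By (7), the conditional mean of $\Gamma_j$ is then at most $Cn^{-1/4}$. Thus
$$Z:=Cn^{1/8}\sum_j2^{j-L}\sqrt{\Gamma_j}=O_P(1).$$
Summing over $j$ in (10) finishes the proof. ∎

*Proof of Theorem 3.* Put $t_0=c(\log n/L)^{3/2}$ and $q=2t_0$, with $c$ small. If $q>1/8000$, then $L\le0.1\log_2n$, and Theorem 1 gives the claim. Assume that $q\le1/8000$, and fix $t\le t_0$.

We show by induction on $\ell$ that the constraints on the layers before $\ell$ imply
$$\|\tilde{\mathbb E}y_\ell-y^\circ_\ell\|_\infty\le(2/\sqrt\pi+o(1))t. \tag{11}$$
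The right side is less than $q$. So by the induction hypothesis, every earlier neuron with $|y^\circ|>q$ has been fixed to its nominal linear piece.

Apply Lemma 1 with $D_j=\{i:y^\circ_{ji}>q\}$ and $P_j=\{i:|y^\circ_{ji}|\le q\}$, and take $\tilde{\mathbb E}$ in (9). The sum has nonpositive expectation by (4). For $c$ small and $j<\ell$, we obtain
$$\tilde{\mathbb E}\|\eta_j\|^2\le27Te^{43L/T}t^2\le n^{0.01}t^2.$$
Split the neurons at $|y^\circ|=n^{-1/4}$. Then (4) and (7) give $\|\tilde{\mathbb E}s_j\|_1\le Cn^{0.38}t$. By Lemma 2, each entry of the sum in (10) is at most $n^{-0.12+o(1)}t$ in absolute value. This proves (11). The case $\ell=L+1$, together with (1), proves the theorem. ∎

### 6.3 Necessary conditions

#### 6.3.1 Basic SDP

*Proof of Theorem 2.* Close the matrix $H$ above into a cycle, by joining layer $L$ to layer $0$ with an independent copy of $W_1$. The entry variances in each row now sum to $4$. The law of $H$ is invariant under $H\mapsto-H$, under cyclic shifts of the layers, and under permutations within a layer. Let $N=n(L+1)$, and define by functional calculus
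$$\Phi=\big(H-(4-4/L)I\big)_+\succeq0.$$
The numbers $\mu=\mathbb E(\Phi_{\ell\ell})_{ii}$ and $\nu=\mathbb E(W_\ell\Phi_{\ell-1,\ell})_{ii}$ do not depend on $\ell$ or $i$, and
$$2\nu=N^{-1}\mathbb E\operatorname{Tr}(H\Phi)\ge(4-4/L)\mu.$$

We claim that $\mu\ge n^{-o(1)}$. Take $j=\lceil L\log n\rceil$. All terms in Wick's formula are nonnegative, and each noncrossing pairing contributes at least $4^j$. Therefore
$$N^{-1}\mathbb E\operatorname{Tr}H^{2j}\ge c\,16^jj^{-3/2}.$$
Eigenvalues of modulus at most $4-2/L$ contribute at most $16^j/n$. Those of modulus above $4+n^{-1/4}$ contribute negligibly, by Appendix A. By symmetry, the expected fraction of eigenvalues above $4-2/L$ is thus at least $cj^{-3/2}$. This proves the claim.

The map $H\mapsto\Phi$ is 1-Lipschitz in the Frobenius norm. On the event $\|H\|\le5$, the entries defining $\mu$ and $\nu$ are therefore $O(n^{-1/2})$-Lipschitz functions of standard Gaussians. That event fails with probability at most $e^{-cn}$. By Gaussian concentration, w.o.p. all these entries lie within $n^{-1/3}$ of their means.

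Let $(\xi_0,\dots,\xi_L)$ be centered with covariance $\Phi$, and put
$$\zeta_\ell=\frac{t}{\sqrt{2\mu n}}(2-3/L)^\ell\xi_\ell,\qquad \eta_\ell=W_\ell\zeta_{\ell-1}.$$
Then $x^\circ+\zeta_0$ satisfies (2), and $\kappa_{\ell i}=\tilde{\mathbb E}\zeta_{\ell i}(\eta_{\ell i}-\zeta_{\ell i})\ge0$ for every neuron. By the Cauchy–Schwarz inequality,
$$\tilde{\mathbb E}\eta_{L-1,i}^2\ge\tilde{\mathbb E}\zeta_{L-1,i}^2\ge c4^Lt^2/n. \tag{12}$$
For $1\le\ell\le L-2$, add to $\zeta_{\ell i}$ an independent centered variable of variance $\kappa_{\ell i}$, and pass it through the later layers with slope one. This makes every $\kappa_{\ell i}$ in these layers zero and preserves (12). By (5), their means stay nominal.

In layer $L-1$, let $\sigma_i^2=\tilde{\mathbb E}\eta_{L-1,i}^2$. With new independent signs $\varepsilon_r$, redefine
$$\zeta_{L-1,i}=\frac12\Big(\eta_{L-1,i}+\frac{\sigma_i}{\sqrt{|S|}}\sum_{r\in S}\operatorname{sgn}(W_{L,ri})\,\varepsilon_r\Big).$$
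Again $\kappa=0$. W.o.p. every row of $W_L$ has $\ell_1$ norm at least $\sqrt n$. So for $r\in S$, the standard deviation of $\eta_{Lr}$ is at least
$$\tilde{\mathbb E}\,\eta_{Lr}\varepsilon_r\ge c2^Ltn^{-3/8}=c\tau n^{-1/4}.$$

Finally, set $\zeta_{Lr}=\eta_{Lr}/2$ if $r\in S$ and $w_rf^\circ<0$, and $\zeta_{Lr}=0$ otherwise. By (5), the selected means rise by at least $(c\tau-1)n^{-1/4}/2$, and the other means stay nominal. With high probability, the positive and negative parts of $w_S$ each have $\ell_1$ norm at least $cn^{1/4}$. Hence $\tilde{\mathbb E}f$ changes sign once $\tau\ge C(1+|f^\circ|)$. ∎

#### 6.3.2 SDP with local cuts

*Proof of Theorem 4.* Set
$$q=(50\log n/L)^{3/2},\qquad t=120q,\qquad \gamma=1/25,\qquad v_e=2^et^2/(4n).$$
Then $n^{-o(1)}\le q\le1$. We construct $k$-local feasible points at radius $t$ with outputs of both signs.

Let $E$ be the first index with $v_E\ge n^{-0.7}$, so that $E=(0.3+o(1))\log_2n$. For $1\le e\le E+1$, put
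$$q_e=\begin{cases}q/\log n,&2^{e-1}<\log n,\\ q,&\text{otherwise.}\end{cases}$$
Divide the hidden layers into consecutive *epochs*. Epoch $e\le E$ has $T_e=\lceil50q_e^{-2/3}\rceil$ layers. These lengths sum to at most $(0.45+o(1))L$. The remaining layers, including layer $L$, form epoch $E+1$.

Give the layers of epoch $e$ the threshold $q_e$, and let $D_\ell$ and $J_{\ell j}$ be the resulting matrices. Call the elements of $U_\ell=\{i:|y^\circ_{\ell i}|\le q_e\}$ *kink neurons*, and the others *linear neurons*. For $\ell<L$, let $G_\ell$ consist of the columns of $J_{L\ell}^\top$ indexed by $S$.

**Step 1: the centered parts.** The centered part $\zeta_\ell$ of $z_\ell$ is a sum of independent components, and $\eta_\ell=W_\ell\zeta_{\ell-1}$. Each component has the form $Z_\ell\varepsilon$, where $\varepsilon$ is its own vector of independent signs. It vanishes before the first layer at which it is specified.

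- *Component $0$* has $Z_0=\sqrt{v_0}\,I$ and $Z_\ell=D_\ell W_\ell Z_{\ell-1}$.
- *Component $e$*, for $1\le e\le E$, has $Z_0=0$ and
$$Z_\ell=D_\ell W_\ell Z_{\ell-1}+\mathbf 1\{\ell\in\text{epoch }e\}\,\beta_eU_\ell G_\ell,\qquad \beta_e^2=\gamma^2v_{e-1}n/|S|.$$
- The *noise component* of a layer $j$ in epoch $e$ has $Z_j=\gamma\sqrt{v_{e-1}}\,U_j$, and $Z_\ell=D_\ell W_\ell Z_{\ell-1}$ for $\ell>j$.
- The *positive component* of epoch $e\le E+1$ has one column. From the first layer of that epoch onward, $Z_\ell$ equals $D_\ell W_\ell Z_{\ell-1}$ at linear neurons and $(W_\ell Z_{\ell-1})_++\sqrt{v_e}\,n^{-0.06}$ at kink neurons.

From now on a single index $i$ may denote a hidden neuron in any layer, and $\sigma_i^2=\tilde{\mathbb E}\eta_i^2$. For a set $S'\subseteq S$ to be chosen in Step 4, we also add independent centered noise of variance $\gamma^2\sigma_r^2$ to $\zeta_r$ for each $r\in S'$.

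**Lemma 5.** W.o.p. the following hold for every $S'$ and every neuron $i$, where $e$ is the epoch of $i$.

(a) $\sigma_i^2\ge v_{e-1}$. Moreover, $\sigma_i^2\le n^{-0.7+o(1)}$ if $i\notin S$, and $\sigma_i^2=n^{-0.45+o(1)}$ if $i\in S$.

(b) If $i$ is a kink neuron, then $\tilde{\mathbb E}(\zeta_i-\eta_i/\sqrt2)^2\le\sigma_i^2/100$, and the covariance matrix of $(\eta_i,\zeta_i)$ is at least $cv_{e-1}I$.

(c) For $j\ne i$, all covariances between $(\eta_i,\zeta_i)$ and $(\eta_j,\zeta_j)$ are at most $v_en^{-0.12+o(1)}$ in absolute value. If both are kink neurons, the four covariances between $(\zeta_i,\zeta_i-\eta_i)$ and $(\zeta_j,\zeta_j-\eta_j)$ are nonnegative.

(d) The covariances of $\eta_i$ and $\zeta_i$ with any input coordinate are at most $v_0(\log n)^{2/3}/\sqrt n$ in absolute value.

The proof is in Appendix D.

**Step 2: the means.** Linear neurons have $\kappa_i=0$. For kink neurons, $\kappa_i=\sigma_i^2/4-\tilde{\mathbb E}(\zeta_i-\eta_i/2)^2$, so (b) gives
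$$\sigma_i^2/7\le\kappa_i\le\sigma_i^2/4. \tag{13}$$
Define the means by $\bar z_0=x^\circ$, $\bar y_\ell=W_\ell\bar z_{\ell-1}$ and (5). We claim that for $\ell\le L$,
$$\|\bar y_\ell-y_\ell^\circ\|\le1,\qquad\|\bar y_\ell-y^\circ_\ell\|_\infty\le n^{-1/8}. \tag{14}$$

Suppose that (14) holds for a layer $j<L$. By (7), for every $a\ge n^{-1/3}$, at most $Cna$ of its neurons have $|\bar y_i|\le a$. The vector $d_j=\bar z_j-(\bar y_j)_+$ has entries between $0$ and $\min\{\sqrt{\kappa_i},\kappa_i/|\bar y_i|\}$. Summing over dyadic ranges of $|\bar y_i|$ and using (a), we get
$$\|d_j\|^2\le n^{-1/30+o(1)},\qquad\|d_j\|_1\le n^{1/3}.$$
If these bounds hold for all $j<\ell$, then Lemmas 2 and 3 give (14) for $\ell$. The claim follows by induction.

**Step 3: realizability.** The input has independent coordinates $x_j^\circ\pm\sqrt{v_0}$, so it is realizable. For the other families we first construct a law for each neuron, and then couple these laws.

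*A linear neuron.* Put mass $2\sigma_i^2/q_e^2$ at each of $\bar y_i\pm q_e/2$, and the rest at $\bar y_i$. By (14) all three points have the sign of $y_i^\circ$. Hence this law of $y$, with $z=y_+$, has the required moments.

*A kink neuron.* Drop the index and write $z'=z-y$. We have $\bar z\bar z'=\kappa$ and $\bar z+\bar z'\le2q_e$. Both $z$ and $z'$ have variance at most $\sigma^2$. By (13),
$$\bar z\ge\frac{\sigma^2}{14q_e},\qquad \frac{\tilde{\mathbb E}z^2}{\bar z}\le\bar z+7\bar z'\le14q_e,$$
and the same holds with $z$ and $z'$ exchanged.

Put mass $p=c_1v_{e-1}/q_e^2$ at each of the points $y=\pm4q_e$. Subtract their contribution from the moment matrix of $(1,z,z')$. If $c_1$ is a small constant, the remainder is positive semidefinite by (b). Its first moments $a_+,a_-$ are at least $\bar z/2$ and $\bar z'/2$. Its mixed moment is zero. Calling its second moments $b_+,b_-$, positive semidefiniteness gives
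$$a_+^2/b_++a_-^2/b_-\le1-2p.$$
We may therefore put mass $a_\pm^2/b_\pm$ at $y=\pm b_\pm/a_\pm$ and the remaining mass at zero. The resulting law has the required moments and is supported in $[-28q_e,28q_e]$.

*States.* Call an atom *far* if it is more than $n^{-0.11}$ from $\bar y_i$. Each far atom $a$ is a state, with mass $p_i^a$. The other atoms together form state $0$. By Chebyshev's inequality and (a),
$$\sum_ap_i^a\le n^{-0.23+o(1)}. \tag{15}$$
Each neuron has two *designated* far atoms, namely $\bar y_i\pm q_e/2$ or $\pm4q_e$. Each of them has mass at least $cv_{e-1}/q_e^2$.

Let the feature $F_i$ be $y$ for a linear neuron and $(z,z')^\top$ for a kink neuron. Let $A_i$ have the two columns $F_i(a)-\mathbb E[F_i\mid\text{state }0]$, where $a$ runs over the designated atoms.

- For a linear neuron, $A_i=\frac{q_e}2(1,-1)$.
- For a kink neuron, $A_i=4q_eI-\alpha\mathbf 1^\top$, where $\alpha\ge0$ and $\|\alpha\|_1\le2q_e$. Its inverse has entries in $[0,1/(2q_e)]$.

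Let $C_{ij}$ be the required cross-covariance of $F_i$ and $F_j$. There is a $2\times2$ matrix $\pi_{ij}$ with nonnegative entries such that
$$A_i\pi_{ij}A_j^\top=C_{ij}. \tag{16}$$
For two kink neurons, take $A_i^{-1}C_{ij}A_j^{-\top}$, which is nonnegative by (c). Otherwise, solve (16) with pseudoinverses and add the smallest nonnegative multiple of $\mathbf 1\mathbf 1^\top$ that makes the solution nonnegative. This preserves (16), because $A\mathbf 1=0$ for a linear neuron. In both cases (c) gives
$$\pi_{ij}^{ab}\le n^{-0.12+o(1)}\min\{p_i^a,p_j^b\}. \tag{17}$$
Set $\pi_{ij}^{ab}=0$ for all other pairs of far atoms.

*The coupling.* Fix a set $I$ of at most $k$ neurons. We define a law on their states under which at most two are far. The configuration in which exactly $i$ and $j$ are far, in states $a$ and $b$, has probability $p_i^ap_j^b+\pi_{ij}^{ab}$. The configuration in which only $i$ is far, in state $a$, has probability
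$$p_i^a-\sum_{j\in I\setminus\{i\}}\sum_b\big(p_i^ap_j^b+\pi_{ij}^{ab}\big).$$
This is nonnegative by (15), (17) and $k\le n^{0.1}$. These probabilities sum to $o(1)$, and the all-zero configuration receives the rest. Given the states, draw the values independently.

Each neuron has its prescribed law. The indicators of state $a$ at $i$ and state $b$ at $j$ have covariance $\pi_{ij}^{ab}$. By (16), all cross-covariances are therefore exactly the required ones. By (14), every outcome satisfies
$$\|y_I-y_I^\circ\|_1\le58q+k(n^{-0.11}+n^{-1/8})\le t/2.$$
Lemma 4 supplies an input in $B_t$ for each of the finitely many outcomes. Thus $I$ is realizable.

*An input coordinate and a neuron.* Treat $x_j$ as a linear variable with far atoms $x_j^\circ\pm t/\sqrt n$, each of mass $1/8$. By (d) and the choice of $q_e$, the solution of (16) satisfies
$$\frac{\pi_{ij}^{ab}}{p_i^a}\le C(\log n)^{2/3}\,\frac{q_e}{t}\,\frac{v_0}{v_{e-1}}\le C(\log n)^{-1/3}.$$
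So the same coupling applies. With $x_j$ held at any of its three values, Lemmas 2 and 3 show that $y_i-y_i^\circ$ takes values above $t$ and below $-t$ on $B_t$. By continuity, every outcome of the coupling is attained.

**Step 4: the output.** Let $\bar z^{(0)}$ and $\bar z^{(1)}$ be the last-layer means for $S'=\emptyset$ and $S'=S$. They are independent of $w$ and have norm $O(\sqrt n)$.

By (14), all but at most $\sqrt n$ neurons $r\in S$ have $|\bar y_r|\le2n^{-1/4}\le\sigma_r$. Putting $r$ in $S'$ lowers $\kappa_r$ by $\gamma^2\sigma_r^2$. For these $r$, (5) gives
$$\bar z^{(0)}_r-\bar z^{(1)}_r\ge\gamma^2\sigma_r/2\ge n^{-0.225-o(1)}.$$
Choose $S'=\{r\in S:w_r<0\}$ or $S'=\{r\in S:w_r>0\}$. The two outputs are
$$\tilde{\mathbb E}f=\tfrac12\langle w,\bar z^{(0)}+\bar z^{(1)}\rangle\pm\tfrac12\sum_{r\in S}|w_r|\big(\bar z^{(0)}_r-\bar z^{(1)}_r\big).$$
The first term is $O_P(1)$. The sum is at least $n^{0.025-o(1)}$ with high probability. Both signs occur, so $t_k\le t$. ∎

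## References

[1] Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

[2] A. S. Bandeira, D. Kunisky, and A. S. Wein. Average-case integrality gap for non-negative principal component analysis. arXiv:2012.02243.

[3] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[4] P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.

[5] B. Batten, P. Kouvaros, A. Lomuscio, and Y. Zheng. Efficient neural network verification via layer-based semidefinite relaxations and linear cuts. *IJCAI*, 2021.

[6] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[7] R. Brown, E. Schmerling, N. Azizan, and M. Pavone. A unified view of SDP-based neural network verification through completely positive programming. *AISTATS*, 2022.

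[8] H.-M. Chiu and R. Y. Zhang. Tight certification of adversarially trained neural networks via nonconvex low-rank semidefinite relaxations. arXiv:2211.17244.

[9] M. Fazlyab, M. Morari, and G. J. Pappas. Safety verification and robustness analysis of neural networks via quadratic constraints and semidefinite programming. *IEEE Trans. Automat. Control*, 2022.

[10] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[11] B. Hajek, Y. Wu, and J. Xu. Semidefinite programs for exact recovery of a hidden community. *COLT*, 2016.

[12] J. Lan, Y. Zheng, and A. Lomuscio. Tight neural network verification via semidefinite relaxations and linear reformulations. *AAAI*, 2022.

[13] Y. Mao, Y. Zhang, and M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

[14] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of unique games. *FOCS*, 2009.

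[15] A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2018.

[16] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

[17] G. Singh, R. Ganvir, M. Püschel, and M. Vechev. Beyond the single neuron convex barrier for neural network certification. *NeurIPS*, 2019.

[18] C. Tjandraatmadja et al. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification. *NeurIPS*, 2020.

[19] R. Y. Zhang. On the tightness of semidefinite relaxations for certifying robustness to adversarial examples. *NeurIPS*, 2020.

[20] Conic programming for transformer certification. arXiv:2612.50919.

## Appendix A. Bounds for Gaussian matrices

Let $H$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries. Suppose that the variances are at most $\sigma_*^2$ and that their row sums are at most $\sigma^2$. Theorem 1.1 of [3] states that for $0<\epsilon\le1/2$,
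$$\mathbb E\|H\|\le(1+\epsilon)\Big(2\sigma+6\sigma_*\sqrt{\log N/\log(1+\epsilon)}\Big).$$
For both matrices $H$ of Section 6 we can take $\sigma=2$, $\sigma_*^2=2/n$ and $\epsilon=n^{-1/3}$. Gaussian concentration then gives $\mathbb P\{\|H\|>4+u\}\le e^{-cnu^2}$ for $u\ge n^{-1/4}$.

We use Gordon's theorem [10] in the following form. Let $A_{\alpha\beta}$ and $B_{\alpha\beta}$ be continuous Gaussian processes on a product of compact sets, with equal means. Suppose that the covariances of $A$ are at least those of $B$, with equality whenever the first indices agree. Then
$$\mathbb P\{\min_\alpha\max_\beta A_{\alpha\beta}\le0\}\le\mathbb P\{\min_\alpha\max_\beta B_{\alpha\beta}\le0\}.$$

**Lemma 6.** Let $X_i$ be standard Gaussian matrices and $g_i,h_i$ standard Gaussian vectors, all independent, for at most $L$ indices $i$. Let $\mathcal T$ be a countable union of compact sets of tuples $(u_i,v_i)_i$. Suppose that w.o.p. no tuple in $\mathcal T$ satisfies
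$$\big\|v_i-\|u_i\|g_i\big\|\le\langle h_i,u_i\rangle+\|u_i\|\log n\quad\text{for all }i. \tag{18}$$
Then w.o.p. no tuple in $\mathcal T$ satisfies $v_i=X_iu_i$ for all $i$.

*Proof.* By monotone convergence we may assume that $\mathcal T$ is compact. Let each $b_i$ range over the unit ball, and let the $\gamma_i$ be further independent standard Gaussians. Define
$$A=\sum_i\Big[\langle b_i,X_iu_i-v_i\rangle+(\gamma_i-\log n)\|u_i\|\|b_i\|\Big],$$
$$B=\sum_i\Big[\langle b_i,\|u_i\|g_i-v_i\rangle-\|b_i\|\big(\langle h_i,u_i\rangle+\|u_i\|\log n\big)\Big].$$
The means agree, and the difference of the covariances is
$$\sum_i\big(\|u_i\|\|u_i'\|-\langle u_i,u_i'\rangle\big)\big(\|b_i\|\|b_i'\|-\langle b_i,b_i'\rangle\big).$$
This is nonnegative and vanishes when $u=u'$. W.o.p. all $\gamma_i\le\log n$, and then an exact solution gives $\min\max A\le0$. Also, $\max_bB\le0$ is equivalent to (18). Gordon's theorem finishes the proof. ∎

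## Appendix B. Proof of Lemma 1

Condition on $\mathcal G$ and fix $j<\ell$. Consider all sequences with $(I-P_i)\zeta_i=D_i\eta_i$ that violate (9). By (8), the relation $\eta_i=W_i\zeta_{i-1}$ is equivalent to $v_i=X_iu_i$, where
$$u_i=\Pi_{i-1}\zeta_{i-1},\qquad v_i=\sqrt{n/2}\,\Big(\eta_i-y_i^\circ\frac{\langle z^\circ_{i-1},\zeta_{i-1}\rangle}{\|z^\circ_{i-1}\|^2}\Big).$$
By Lemma 6, it suffices to deduce (9) from (18).

Put $\hat h_i=\Pi_ih_{i+1}/\sqrt n$, using an extra independent vector for $i=\ell$. Let $b_i=\|\zeta_i\|$ and $a_i=|\langle\hat h_i,\zeta_i\rangle|$. Consider one step, and write $a=a_{i-1}$, $b=b_{i-1}$, $D=D_i$, $P=P_i$ and $\epsilon=n^{-1/3}$. By (18), $\eta_i=\sqrt2(m+\rho)$, where
$$m=\frac{\langle z^\circ_{i-1},\zeta_{i-1}\rangle}{\sqrt2\|z^\circ_{i-1}\|^2}\,y_i^\circ+\frac{\|u_i\|}{\sqrt n}\,g_i,\qquad\|\rho\|\le a+\epsilon b.$$
The vector $m$ lies in the span of $y_i^\circ$ and $g_i$. Concentration of finitely many inner products therefore gives, w.o.p. and uniformly over all sequences, $\|\hat h_i\|\le1+\epsilon$ and
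$$2\|Dm\|^2\le(1+C\epsilon)b^2,\qquad 2\|D\hat h_i\|^2\le1+C\epsilon,$$
$$\|Pm\|^2\le2qb^2,\qquad\|P\hat h_i\|^2\le2q,\qquad|\langle Dm,\hat h_i\rangle|+|\langle D^3m,\hat h_i\rangle|\le\epsilon b.$$

The vectors $\sqrt2D^2m/b$ and $\sqrt2D\hat h_i$ have norms at most $1+C\epsilon$ and inner product $O(\epsilon)$. (Take the first to be zero if $b=0$.) Both are orthogonal to the range of $P$. Let $\rho_1,\rho_2$ be the absolute values of their inner products with $\rho$, and let $\rho_3=\|P\rho\|$. Up to additive errors $O(\epsilon Tb^2)$,
$$\begin{aligned}
\rho_1^2+\rho_2^2+\rho_3^2&\le a^2,\\
b_i^2&\le b^2+2\sqrt2\,b\rho_1+2a^2+\|P\zeta_i\|^2,\\
Ta_i^2&\le(T+1)\rho_2^2+2qT(T+1)\|P\zeta_i\|^2,\\
\|P\eta_i\|^2&\le8qb^2+4\rho_3^2.
\end{aligned}$$
The third line uses $a_i\le\rho_2+C\epsilon b+\sqrt{2q}\|P\zeta_i\|$ and $(x+y)^2\le(1+1/T)x^2+(1+T)y^2$.

Put $\Lambda=5\sqrt T$. Since $q=T^{-3/2}$ and $T\ge400$,
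$$1+2qT(T+1)\le\Lambda,\qquad 4\Lambda\le T,\qquad 8q\Lambda=40/T.$$
Also $2\sqrt2b\rho_1\le2b^2/T+T\rho_1^2$ and $\epsilon T^2=o(1)$. Adding the inequalities gives
$$b_i^2+Ta_i^2\le\lambda(b^2+Ta^2)+\Lambda\big(\|P\zeta_i\|^2-\|P\eta_i\|^2\big).$$
Iterating from $b_j^2+Ta_j^2\le3Tb_j^2$ yields (9). ∎

## Appendix C. Proofs of Lemmas 2–4

*Proof of Lemma 2.* The bound on $\|W_\ell\|$ is standard. By (6) and (7), Lemma 1 applies with $P_\ell=0$ and $T=400L$, and gives $\|M_{\ell j}\|\le C\sqrt L$. The column norms follow by iterating (6).

Given $M=M_{\ell-1,j}$, a row of $J_{\ell j}$ is centered Gaussian with covariance $\frac2nM^\top M$. Its entries have variance $(2+o(1))/n$, and this covariance has norm $n^{-1+o(1)}$. The remaining claims follow from Gaussian tail bounds and concentration. ∎

*Proof of Lemma 3.* The argument is similar to the stability analysis in [1]. Write $J^\circ_{\ell j}=W_\ell M_{\ell-1,j}$, where the factors are independent. The Gaussian norm bound and a union bound show that w.o.p. every submatrix of $J^\circ_{\ell j}$ with at most $n^{3/4}$ rows and columns has norm at most $\delta=n^{-1/8+o(1)}$. Let $K=C\sqrt L$ bound all $\|J^\circ_{\ell j}\|$.

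Put $\eta_\ell=y_\ell-y_\ell^\circ$, $s_0=0$ and $s_\ell=(y_\ell)_+-\mathbf 1\{y_\ell^\circ>0\}y_\ell$. Then
$$\eta_\ell=\sum_{j<\ell}J^\circ_{\ell j}(d_j+s_j),\qquad|s_{\ell i}|\le|\eta_{\ell i}|\,\mathbf 1\{|\eta_{\ell i}|\ge|y^\circ_{\ell i}|\}.$$
We show by induction that $s_\ell$ is $n^{3/4}$-sparse and has norm at most $2K\Sigma$. If this holds before layer $\ell$, then $\|\eta_\ell\|\le3LK^2\Sigma$. Splitting at $|y^\circ|=n^{-1/3}$ and using (7), we see that $s_\ell$ has at most $n^{2/3+o(1)}$ nonzero entries. Restricting $\eta_\ell$ to those entries gives
$$\|s_\ell\|\le K\Sigma+2L\delta K\Sigma\le2K\Sigma.$$
Finally, each entry of $\sum_jJ^\circ_{\ell j}s_j$ is at most $2L\delta K\Sigma$ in absolute value. ∎

*Proof of Lemma 4.* Let $\nabla_i$ be the gradient of $y_i$ at $x^\circ$. For $i\ne j$, condition on all weights except the incoming row of the later neuron, or of either one if they share a layer. This shows that $|\langle\nabla_i,\nabla_j\rangle|\le n^{-1/2+o(1)}$ w.o.p. By homogeneity, $\langle\nabla_i,x^\circ\rangle=y_i^\circ$. So the projection of $\nabla_j$ onto the span of $x^\circ$ and $\nabla_i$ has norm at most $n^{-1/2+o(1)}$.

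The law of $W_1$ is invariant under rotations of the input that fix $x^\circ$. Given $\nabla_i$, the rest of $\nabla_j$ therefore has a uniform direction in the orthogonal complement of that span. Hence $|\langle\nabla_j,\operatorname{sgn}\nabla_i\rangle|\le n^{o(1)}$ w.o.p.

For $\alpha\in\mathbb R^I$ with $\|\alpha\|_1\le t$, put
$$x(\alpha)=x^\circ+\sum_{i\in I}\alpha_i\frac{\operatorname{sgn}\nabla_i}{\|\nabla_i\|_1}.$$
By Lemmas 2 and 3, $x(\alpha)\in B_t$ and $y_I(x(\alpha))=y_I^\circ+\alpha+r(\alpha)$, where $r$ is continuous and
$$\|r(\alpha)\|_1\le|I|\,n^{-1/8+o(1)}t\le t/2.$$
If $\|u\|_1\le t/2$, the map $\alpha\mapsto u-r(\alpha)$ sends the $\ell_1$ ball of radius $t$ into itself. By Brouwer's theorem it has a fixed point, at which $y_I=y_I^\circ+u$. ∎

## Appendix D. Proof of Lemma 5

Condition on $\mathcal G$. We write $\approx$ for equality w.o.p. up to $n^{-0.4+o(1)}$, in norm for vectors. Errors of this size may be summed over all layers.

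Divide each layer into three *groups*: its kink neurons, its positive linear neurons and its negative linear neurons. In layer $L$, split the kink neurons further into $S$ and the rest. By (7), every group other than $S$ has size $n^{1-o(1)}$.

**One column.** Fix $1\le e\le E$ and $r\in S$. Let $g_\ell$ be column $r$ of $G_\ell$, and let $\beta_eu_\ell$ be column $r$ of $Z_\ell$ in component $e$. Let $m_L$ be the $r$th coordinate vector, and let $m_\ell=D_\ell g_\ell$ for $\ell<L$. Then $g_{\ell-1}=W_\ell^\top m_\ell$.

The vector $m_\ell$ depends only on the matrices $X_j$ with $j>\ell$. Revealing the layers backward in (8) gives
$$g_{\ell-1}=\frac{\langle y_\ell^\circ,m_\ell\rangle}{\|z^\circ_{\ell-1}\|^2}z^\circ_{\ell-1}+\sqrt{2/n}\,\|m_\ell\|\,\Pi_{\ell-1}h_{\ell-1},$$
with independent standard Gaussian vectors $h_\ell$. We have $0\le\langle D_\ell y^\circ_\ell,z^\circ_\ell\rangle\le\|z_\ell^\circ\|^2$, so $|\langle y^\circ_\ell,m_\ell\rangle|$ grows by at most $n^{o(1)}$ in each step. Since also $\operatorname{Tr}D_\ell^2/n\approx1/2$, backward induction gives
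$$|\langle y_\ell^\circ,m_\ell\rangle|\le n^{o(1)},\qquad\|m_\ell\|\approx1,\qquad g_\ell\approx\sqrt{2/n}\,h_\ell. \tag{19}$$

For $\ell<L$, put
$$a_\ell=\langle g_\ell,u_\ell\rangle,\qquad b_\ell=\|u_\ell\|,\qquad c_\ell=\langle z^\circ_\ell,u_\ell\rangle/\|z^\circ_\ell\|.$$
By Lemma 2 these are at most $n^{o(1)}$ in absolute value. Given all the $h_j$, the parts of the matrices $X_\ell$ orthogonal to $m_\ell$ on the left are still independent Gaussians. Revealing them forward gives
$$W_\ell u_{\ell-1}\approx a_{\ell-1}m_\ell+c_{\ell-1}y_\ell^\circ/\sqrt n+\sqrt{2/n}\,\|\Pi_{\ell-1}u_{\ell-1}\|\,\xi_\ell,$$
where each $\xi_\ell$ is a fresh standard Gaussian vector.

Substitute this into the recursion for $u_\ell$ and take the inner product with $z_\ell^\circ$. By (19), $|c_\ell|\le|c_{\ell-1}|+n^{-0.4+o(1)}$. Thus $c_\ell\approx0$, and
$$W_\ell u_{\ell-1}\approx a_{\ell-1}m_\ell+\sqrt{2/n}\,b_{\ell-1}\xi_\ell. \tag{20}$$
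Let $\chi_\ell$ be the indicator of epoch $e$. Then
$$a_\ell=a_{\ell-1}+\chi_\ell\|U_\ell g_\ell\|^2,\qquad b_\ell^2\approx b_{\ell-1}^2+\|a_{\ell-1}D_\ell^2g_\ell+\chi_\ell U_\ell g_\ell\|^2.$$
The last term is at least $a_{\ell-1}^2\|m_\ell\|^2/2$, because the nonzero slopes are at least $1/\sqrt2$.

During epoch $e$ we have $\|U_\ell g_\ell\|^2\approx2|U_\ell|/n$, so $\|U_\ell g_\ell\|^2\ge0.8q_e$ by (7). From the end of the epoch onward, therefore,
$$a_\ell\ge0.8q_eT_e,\qquad b_\ell^2\ge0.32q_e^2\sum_{j<T_e}j^2-o(1)\ge10^4. \tag{21}$$

Let $Q\ne S$ be a group in a later epoch. By (20),
$$\|QW_\ell u_{\ell-1}\|^2\ge(2-o(1))\,10^4|Q|/n.$$
Summing over $r\in S$ shows that component $e$ contributes at least $30v_{e-1}$ to the average of $\sigma_i^2$ over $Q$. For $r\in S$ and $e=E$, entry $r$ of $W_Lu_{L-1}$ equals $a_{L-1}$. Hence
$$\sigma_r^2\ge\beta_E^2a_{L-1}^2\ge n^{-0.45-o(1)}. \tag{22}$$

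**From averages to individual neurons.** Fix one of the components $0,\dots,E$ or a noise component. Let $\Gamma$ be its covariance matrix over all hidden neurons, with coordinates $\eta_i$ and $\zeta_i$.

Let $Q$ be a group in layer $\ell$. Let $O$ be an orthogonal map that acts only on $Q$ and fixes $y^\circ_\ell$ and $z^\circ_\ell$. The substitution
$$(W_\ell,W_{\ell+1})\mapsto(OW_\ell,W_{\ell+1}O^\top)$$
preserves the conditional law of the weights. The matrix $O$ commutes with $D_\ell$ and $U_\ell$, and with $S$ if $\ell=L$. So the substitution conjugates $\Gamma$ by $O$ in layer $\ell$. Any accompanying rotation of the columns of the component leaves $\Gamma$ unchanged.

The fixed subspace in $\mathbb R^Q$ is spanned by the positive and negative parts of $Qy^\circ_\ell$. By (7), each coordinate vector has projection at most $n^{-3/8+o(1)}$ onto it. Under a Haar-distributed $O$, the rest of that vector is uniform on a sphere of dimension at least $cn^{3/4}$. To treat two distinct neurons of the same group, use the subgroup that also fixes the second one. Concentration on the sphere now shows that w.o.p., up to an error $\|\Gamma\|n^{-3/8+o(1)}$:

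- each variance equals its average over the group;
- each covariance between distinct neurons is zero.

If the component starts no later than epoch $e$, Lemma 2 gives $\|\Gamma\|\le v_en^{1/4+o(1)}$ and $\operatorname{Tr}\Gamma\le v_en^{1+o(1)}$. For the trace bound, note that components $1,\dots,E$ have rank at most $|S|$, while the others have $\|\Gamma\|\le v_en^{o(1)}$. The error above is thus at most
$$v_en^{-1/8+o(1)}. \tag{23}$$
The same argument applies to $G_\ell G_\ell^\top$. Together with (19), it shows that each row of $G_\ell$ has squared norm at most $3|S|/n$.

**The positive components.** Put $\theta_e=\sqrt{v_e}\,n^{-0.06}$. Apart from the added $\theta_e$, the update of the positive component of epoch $e$ has the form covered by (6). Hence $\|Z_\ell\|\le2L\theta_e\sqrt n$ w.o.p. Since $Z_{\ell-1}$ is independent of $W_\ell$ before conditioning on $\mathcal G$, all entries of $W_\ell Z_{\ell-1}$ and $Z_\ell$ are at most $\theta_en^{o(1)}$ in absolute value, w.o.p. At every kink neuron from epoch $e$ onward, both $Z_\ell$ and $Z_\ell-W_\ell Z_{\ell-1}$ are at least $\theta_e$.

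**Verification of (a)–(d).** Let neuron $i$ lie in epoch $e$.

(a) Component $e-1$ alone contributes at least $v_{e-1}$ to $\sigma_i^2$. This follows from Lemma 2 when $e=1$, from (22) when $i\in S$, and otherwise from the group averages and (23). For $i\notin S$, the upper bound follows from the trace bounds, (23) and the bounds on the positive components. For $i\in S$, use the norm bounds in place of the trace bounds, and (22) for the matching lower bound.

(b) The variance of $\zeta_i-\eta_i/\sqrt2$ has four sources: the term $\beta_eU_\ell G_\ell$, the noise component of the layer, the positive components, and the noise on $S'$. Their sum is at most
$$3\gamma^2v_{e-1}+\gamma^2v_{e-1}+o(v_e)+\gamma^2\sigma_i^2\le\sigma_i^2/100.$$
In the coordinates $(\eta_i,\zeta_i-\eta_i/\sqrt2)$, component $e-1$ and the noise component of the layer already contribute at least $\operatorname{diag}(v_{e-1},\gamma^2v_{e-1})$.

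(c) We may assume that $i$ is the earlier neuron. Only components that start no later than epoch $e$ contribute. The positive ones contribute at most $v_en^{-0.12+o(1)}$ in absolute value, and by (23) the others contribute at most $v_en^{-1/8+o(1)}$. For two kink neurons, the positive components contribute at least $\theta_e^2=v_en^{-0.12}$ to each of the four covariances in question. This outweighs the rest.

(d) Only component $0$ is correlated with the input, so the claim follows from the entry bound in Lemma 2. ∎
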